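# The Exact Price of Popularity-First Caching under Uncoded Placement and Nonuniform Random Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a server with equal-size files and $K$ users with equal caches, whose requests are drawn independently from an arbitrary popularity distribution. Placement for this system is usually optimized within the popularity-first class. We ask how much this restriction can cost relative to the best scheme with uncoded placement. For every $K\ge2$, we prove that the supremum of the ratio of average rates, over all library sizes, popularities and cache sizes, is exactly
$$\frac{1}{1-(1-1/K)^K}.$$
This equals $4/3$ for two users and increases to $e/(e-1)\approx1.582$. The modified coded caching scheme (MCCS) with optimized popularity-first placement already meets this guarantee. We also show that truncating its coded messages removes the zero-padding loss and gives an optimal delivery for every popularity-first placement and every demand. A three-file example shows that popularity-first placement can be suboptimal even for two users, contrary to earlier statements.

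## I. Introduction

Coded caching uses the contents of user caches to serve several requests with one multicast message [1]. For equally popular files, the memory-rate tradeoff under uncoded placement is known exactly [2], [3]. It is attained by the modified coded caching scheme (MCCS) of [2], which omits the redundant messages of the original coded caching scheme (CCS).

For nonuniform popularity, the placement is usually found by optimization [4]–[8]. This problem becomes tractable for *popularity-first* placements, in which each cached subfile of a more popular file is at least as large as the corresponding subfile of a less popular file. Deng and Dong [4] studied three quantities:

- the rate $R_0$ of the MCCS with the best popularity-first placement;
- a lower bound $R_1$ for all uncoded placements;
- a lower bound $R_2$ for popularity-first placements.

They traced the gap between $R_0$ and $R_2$ to zero-padding, and found all three values to be very close in their numerical examples.

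How far apart can these quantities be? We answer this question exactly for every number of users, and we show that the placement restriction alone accounts for the worst case.

### A. Contributions

Throughout, files have equal size, caches have equal size, and requests are independent and identically distributed. Let $R^*$ be the optimal average rate under uncoded placement with arbitrary delivery, and let
$$\kappa_K\triangleq1-(1-1/K)^K .$$
For every $K\ge2$ and every library size, popularity distribution and cache size, we prove
$$R_1\le R^*\le R_2\le R_0\le R_1/\kappa_K. \tag{1}$$

The main result is the last inequality (Theorem 2), together with its sharpness (Theorem 3). Even the smaller ratio $R_2/R^*$ comes arbitrarily close to $1/\kappa_K$. Hence no delivery scheme can improve the guarantee while the placement remains popularity-first. The proof is analytic, apart from seventeen evaluations of explicit elementary expressions for $K\le9$.

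The second inequality holds because $R_2$ is achievable (Theorem 1). This gives the exact tradeoff under popularity-first placement, including the case of $K>2$ users with redundant requests that was left open in [4].

### B. Related Works

Grouping files by popularity was proposed in [10], and order-optimality results followed for Zipf [11] and arbitrary [12] distributions. These works compare with arbitrary coded placement, which is a stronger benchmark than ours. Their constants are large and are not known to be sharp. For uniform popularity, the gap to that benchmark is at most $2.00884$ [13].

For uncoded placement, Sahraei, Quinton and Gastpar [9] derived the converse behind $R_1$ and attained it for two files. Deng and Dong [4] showed that the MCCS attains $R_2$ for two users and for distinct requests. Optimality of popularity-first placement has been asserted for the CCS [5], [7] and for two users [4]. Section V-D gives a counterexample to these assertions. We know of no earlier determination of the worst-case loss.

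Our delivery argument applies the redundancy identity of [2, Lemma 1] separately to each bit position. Our converse borrows two ideas from submodular optimization: comparison with Poisson samples [14], and dominance under negative dependence [15]. The constant $\kappa_K$ is also familiar from fair contention resolution [16]. Here these ideas must be applied to files stored with different amounts of replication under one memory constraint.

### C. Organization and Notations

Sections II and III give the model and the three optimization problems. Section IV states the new converse. Section V proves (1) and its sharpness, and Section VI concludes. The longer proofs are in the appendices.

*Notations:* We write $|I|$ for the length of an interval $I$, and $Y_s$ for a Poisson variable of mean $s$. We set $\binom{m}{l}=0$ for $l>m$. The constants $\kappa\triangleq1-1/e$ and $\eta\triangleq1-2/e$ are used throughout. The sequence $\kappa_K$ decreases to $\kappa$.

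## II. System Model

A server holds independent uniform files $W_1,\dots,W_N$ of $F$ bits each. It serves $K\ge2$ users over an error-free broadcast link. Before the requests are known, each user stores at most $MF$ uncoded file bits, where $M\in[0,N]$.

User $k$ then requests file $d_k$. The requests are independent, with $\Pr[d_k=n]=p_n$ and $p_1\ge\dots\ge p_N$. Given $\mathbf d=(d_1,\dots,d_K)$, the server sends a message from which every user, using its cache, recovers its file. The rate is the message length divided by $F$. We let $R^*(M)$ be the infimum of the average rate over all such schemes and all $F$. As usual, $F$ is taken large enough that rounding of subfile sizes is negligible.

Let $\mathcal D$ be the set of distinct requested files, and put
$$\rho_n\triangleq\Pr[n\in\mathcal D]=1-(1-p_n)^K .$$
Then $\rho_1\ge\dots\ge\rho_N$ and $\sum_n\rho_n=\mathbb E|\mathcal D|\le K$.

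## III. Cache Placement for Rate Minimization

We use the formulation of [4].

### A. Cache Placement

A placement $\mathbf a=(a_{n,l})$ splits $W_n$ into subfiles $W_{n,\mathcal S}$, one for each set $\mathcal S$ of users. The subfile $W_{n,\mathcal S}$ has $a_{n,|\mathcal S|}F$ bits and is stored exactly by the users in $\mathcal S$. We call $|\mathcal S|$ its *level*. Define
$$y_{n,l}\triangleq\binom Kl a_{n,l},\qquad \lambda_n\triangleq\sum_{l=0}^K l\,y_{n,l}.$$
Thus $y_{n,l}$ is the fraction of file $n$ at level $l$, and $\lambda_n$ is its mean level. The placement is feasible if
$$y_{n,l}\ge0,\qquad \sum_{l}y_{n,l}=1,\qquad \sum_n\lambda_n\le KM. \tag{2}$$
It is *popularity-first*, written $\mathbf a\in\mathcal Q$, if $a_{n,l}\ge a_{n+1,l}$ for all $n<N$ and all $l\ge1$.

### B. Content Delivery

Choose one requester of each file in $\mathcal D$. These users form the leader group $\mathcal U$. For each $\mathcal S$ that meets $\mathcal U$, the MCCS sends
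$$C_{\mathcal S}=\bigoplus_{k\in\mathcal S}W_{d_k,\mathcal S\setminus\{k\}},$$
where shorter subfiles are padded with trailing zeros. Its average rate is
$$\bar R_{\rm MCCS}(\mathbf a)=\mathbb E\sum_{\mathcal S\cap\mathcal U\ne\emptyset}\ \max_{k\in\mathcal S}a_{d_k,|\mathcal S|-1}.$$

### C. Cache Placement Optimization

With $\pi$ ranging over the orderings of $\mathcal D$, define
$$R_{\rm lb}(\mathcal D;\mathbf a)\triangleq\max_\pi\sum_{i=1}^{|\mathcal D|}\sum_{l=0}^{K-1}\binom{K-i}{l}a_{\pi(i),l}, \tag{3}$$
and let $\bar R_{\rm lb}(\mathbf a)\triangleq\mathbb E\,R_{\rm lb}(\mathcal D;\mathbf a)$. Problems **P0**, **P1** and **P2** of [4], each subject to (2), have the values
$$R_0(M)=\min_{\mathbf a\in\mathcal Q}\bar R_{\rm MCCS}(\mathbf a),\qquad R_1(M)=\min_{\mathbf a}\bar R_{\rm lb}(\mathbf a),\qquad R_2(M)=\min_{\mathbf a\in\mathcal Q}\bar R_{\rm lb}(\mathbf a).$$
The only caching result that we use without proof is the following genie-aided converse.

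**Lemma 1** ([9, Theorem 2 and its proof], [4, Lemma 1]). Under placement $\mathbf a$, every valid delivery for demand $\mathbf d$ has rate at least $R_{\rm lb}(\mathcal D;\mathbf a)$. Moreover, $R^*(M)\ge R_1(M)$.

## IV. Converse Bound for Uncoded Placement

We bound $\bar R_{\rm lb}$ from below by functions that are affine in the mean levels. Let $\Gamma_{K+1}\triangleq0$ and, for $1\le t\le K$,
$$\Gamma_t\triangleq\frac{2K+1-t}{t+1},\qquad I_t\triangleq[\Gamma_{t+1},\Gamma_t],\qquad w_t\triangleq|I_t|.$$
The intervals $I_K,\dots,I_1$ tile $[0,K]$. We have $w_K=1$, and $w_t=\frac{2(K+1)}{(t+1)(t+2)}$ for $t<K$.

**Definition 1** (Allocation). An allocation of mass $\Gamma\in[0,K]$ is a nonnegative array $(x_{n,t})$, with $1\le n\le N$ and $1\le t\le K$, such that
$$\sum_t x_{n,t}\le\rho_n\ \ \text{for all }n,\qquad \sum_n x_{n,t}=\big|I_t\cap[0,\Gamma]\big|\ \ \text{for all }t .$$

**Lemma 2.** Every placement $\mathbf a$, popularity-first or not, and every allocation satisfy
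$$\bar R_{\rm lb}(\mathbf a)\ge\kappa_K\sum_{n,t}x_{n,t}\Big(1-\frac{\lambda_n}{t}\Big). \tag{4}$$

*Proof:* See Appendix A. ∎

The next lemma obtains an allocation from a supporting line of $R_0$.

**Lemma 3.** If $R_0(M)>0$, there exist $\mu>0$ and an allocation of mass $\Gamma=R_0(M)+\mu M$ such that
$$\sum_t\frac{x_{n,t}}{t}\le\frac{\mu}{K}\quad\text{for all }n. \tag{5}$$

*Proof:* See Appendix B. ∎

**Remark 1.** The number $\mu$ acts as a price per unit of memory. The sum in (4) equals $\Gamma$ when nothing is cached. By (5), a unit of memory lowers it by at most $\mu$, whichever file receives that memory.

## V. Memory-Rate Tradeoff Characterization

### A. Removing the Zero-Padding Loss

The *truncated MCCS* sends, for each $\mathcal S$ that meets $\mathcal U$, only the first
$$F\max_{k\in\mathcal S\cap\mathcal U}a_{d_k,|\mathcal S|-1}$$
bits of $C_{\mathcal S}$. In other words, each message is cut to the length of its longest leader subfile.

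**Theorem 1.** The truncated MCCS is valid for every placement $\mathbf a$ and every demand. If $\mathbf a\in\mathcal Q$, its rate is exactly $R_{\rm lb}(\mathcal D;\mathbf a)$. Hence $R_2(M)$ is the optimal average rate under popularity-first placement, and $R^*(M)\le R_2(M)\le R_0(M)$.

*Proof:* Fix a level $l$ and a bit position $j$. Call file $n$ *long* if $a_{n,l}F\ge j$, and let $\mathcal U'$ be the set of leaders that request long files. For $|\mathcal S|=l+1$, let $c_{\mathcal S}$ be bit $j$ of $C_{\mathcal S}$, taken as zero if the message is shorter. Only long files contribute to $c_{\mathcal S}$, and this bit is sent exactly when $\mathcal S$ meets $\mathcal U'$.

Suppose that $\mathcal S\cap\mathcal U'=\emptyset$, and put $\mathcal B=\mathcal S\cup\mathcal U'$. Let $\mathcal V$ range over the subsets of $\mathcal B$ that consist of one requester of each long requested file. We claim that
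$$\bigoplus_{\mathcal V}c_{\mathcal B\setminus\mathcal V}=0. \tag{6}$$
The expanded sum has one term for each pair $(\mathcal V,k)$ in which $k\in\mathcal B\setminus\mathcal V$ requests a long file. That term is bit $j$ of $W_{d_k,\mathcal B\setminus(\mathcal V\cup\{k\})}$. Exchanging $k$ with the member of $\mathcal V$ that has the same request matches the terms in equal pairs. This proves (6).

The choice $\mathcal V=\mathcal U'$ contributes $c_{\mathcal S}$ to (6). For every other choice, $\mathcal B\setminus\mathcal V$ meets $\mathcal U'$, so the corresponding bit was sent. The users therefore recover every $C_{\mathcal S}$ in full, and decode by cancelling cached subfiles.

Now let $\mathbf a\in\mathcal Q$, and order the leaders by increasing index of the requested file. Exactly $\binom{K-i}{l}$ sets of size $l+1$ contain leader $i$ and no earlier leader. In each of them, leader $i$ has a longest leader subfile. This follows from $\mathbf a\in\mathcal Q$ for $l\ge1$, and is trivial for $l=0$. The rate is thus one of the sums in (3). By Lemma 1 it equals their maximum and is optimal. ∎

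**Example.** Let $K=3$, $\mathbf d=(1,2,1)$ and $\mathcal U=\{1,2\}$. Store file 1 at level 1 and leave file 2 uncached. The MCCS sends $W_{1,\{2\}}$ twice, as $C_{\{1,2\}}$ and as $C_{\{2,3\}}$. Truncation deletes the second copy and lowers the rate from $2$ to $5/3$.

### B. The Guarantee for Popularity-First Placement

**Theorem 2.** For all $K\ge2$, $N$, $\mathbf p$ and $M$,
$$R_0(M)\le R_1(M)/\kappa_K .$$

*Proof:* We may assume $R_0(M)>0$. Take the allocation of Lemma 3. For every feasible $\mathbf a$, (4), (5) and (2) give
$$\bar R_{\rm lb}(\mathbf a)\ge\kappa_K\Big(\Gamma-\frac\mu K\sum_n\lambda_n\Big)\ge\kappa_K(\Gamma-\mu M)=\kappa_KR_0(M).\qquad∎$$

Lemma 1 and Theorems 1 and 2 together prove (1).

### C. Sharpness for Every Number of Users

**Theorem 3.** Fix $K\ge2$. Over all $N$, $\mathbf p$ and $M$ with $R_0(M)>0$, each of the ratios
$$\frac{R_2}{R^*},\qquad\frac{R_0}{R^*},\qquad\frac{R_2}{R_1},\qquad\frac{R_0}{R_1}$$
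has supremum $1/\kappa_K$.

*Proof:* By (1), all four ratios are at most $1/\kappa_K$, and $R_2/R^*$ is the smallest. It suffices to bound this ratio from below.

Let $\mathbf a\in\mathcal Q$ be feasible, and put $z_n=\sum_{l\ge1}(1-l/K)y_{n,l}$. Placing file $d_1$ first in (3) gives
$$R_{\rm lb}(\mathcal D;\mathbf a)\ge z_{d_1}+\sum_{n\in\mathcal D}y_{n,0}.$$
Both $p_n$ and $z_n$ are nonincreasing in $n$, so Chebyshev's sum inequality gives $\mathbb E z_{d_1}\ge\frac1N\sum_nz_n$. Also, $\sum_n(z_n+y_{n,0})\ge N-M$ by (2). Therefore
$$R_2(M)\ge(N-M)\min\{\rho_N,1/N\}. \tag{7}$$

Now fix $1\le l\le K-1$ and take
$$p_1=1-\frac1K,\qquad p_2=\dots=p_N=\frac1{K(N-1)},\qquad M=1+\frac{(N-1)l}{K}.$$
As $N\to\infty$, we have $N\rho_N\to1$, so the right side of (7) tends to $1-l/K$.

For comparison, store file 1 at level $K$ and all other files at level $l$. The message for a set of $l+1$ users is empty unless one of them requests a file other than file 1. Hence
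$$R^*(M)\le\frac{K-l}{l+1}\Big(1-(1-1/K)^{l+1}\Big). \tag{8}$$
For $l=K-1$, the lower bound on $R_2$ tends to $1/K$, while (8) equals $\kappa_K/K$. ∎

**Remark 2.** The loss is not confined to nearly full caches. If $K\to\infty$ and $l/K\to q\in(0,1)$, then $M/N\to q$, and the ratio of (7) to (8) tends to $q/(1-e^{-q})$. This is about $1.27$ when each cache holds half of the library.

### D. Two Users and Three Files

Let $K=2$, $N=3$, $M=2$ and $\mathbf p=(2/3,1/6,1/6)$. Store file 1 in both caches, and split each other file equally between them. No transmission is needed if both users request file 1. Otherwise, one CCS message of size $1/2$ suffices. Together with (7), this gives
$$R^*(2)\le\frac{10}{36}<\frac{11}{36}\le R_2(2).$$

This contradicts Theorems 1 and 2 of [4], which assert $R_1=R_2$ and $R_1=R_0$ for two users. The proof there exchanges entries $a_{n,l}$ between two files and compensates in $a_{n,0}$, which can become negative. In our example, exchanging the level-1 entries of files 1 and 2 gives $a_{1,0}=-1$. The two-user equality $R_0=R_2$ is unaffected.

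Since the example uses CCS delivery, it also contradicts Theorem 2 of [5] and the optimal-placement characterization of [7], as stated in their arXiv versions.

**Remark 3.** The better placement still gives more memory to the more popular file. The loss comes from requiring this ordering at *each level separately*. If a less popular file lies entirely at a level $l\ge1$, that requirement forces every more popular file to lie at the same level.

## VI. Conclusion

For equal-size files and independent, identically distributed requests, the worst-case price of popularity-first placement relative to optimal uncoded placement is exactly $1/(1-(1-1/K)^K)$. The optimized MCCS meets this guarantee, and its truncated version attains the exact tradeoff within the popularity-first class. These results do not determine $R^*(M)$ for each popularity distribution, and they give no guarantee relative to coded placement.

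## Appendix A: Proof of Lemma 2

We view (3) as an assignment of files to positions, replace the requests by Poisson samples, and order the samples at random.

*Step 1: Two adjacent levels.* In (3), the weight of $y_{n,l}$ at position $i$ is
$$\binom{K-i}{l}\Big/\binom Kl=\binom{K-l}{i}\Big/\binom Ki,$$
which is convex in $l$. Replace $(y_{n,l})_l$ by the distribution on $\{\lfloor\lambda_n\rfloor,\lceil\lambda_n\rceil\}$ with mean $\lambda_n$. This does not increase the left side of (4) and preserves the right side. We may therefore assume that each file uses at most two adjacent levels.

*Step 2: Assignment values.* For $l\ge1$, let $f_l(i)=\binom{K-i}{l}/\binom Kl$ for $0\le i\le K$, and $f_l(i)=0$ for $i>K$. At level 0, where the true weight is always 1, we use the smaller weights
$$f_0(1)=1,\qquad f_0(i)=1-1/K\quad(i\ge2).$$
Put $h_n(i)=\sum_ly_{n,l}f_l(i)$. For a finite multiset $X$ of files, let $v(X)$ be the maximum of $\sum_ih_{n_i}(i)$ over all orderings $n_1,n_2,\dots$ of $X$.

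Let $\beta_n=(1-y_{n,K})/K$. Define $h'_n$ by subtracting $\beta_n$ from $h_n(1)$ and leaving the other values unchanged. Define $v'$ from $h'$ as $v$ is defined from $h$. For every $l<K$ we have $f_l(1)-f_l(2)\ge1/K$, so $h'_n$ is nonnegative and nonincreasing. With $\max\emptyset=0$, we claim that
$$v(X)=v'(X)+\max_{n\in X}\beta_n. \tag{9}$$
The inequality $\le$ is immediate. If $\beta_n<1/K$, then file $n$ uses only levels $K-1$ and $K$, so $h'_n\equiv0$. An optimal ordering for $v'$ may thus place all such files last, in decreasing order of $\beta_n$. Its first file then has the largest $\beta_n$, which proves (9).

The value $v'(X)$ is the maximum weight of a matching between the items of $X$ and the positions. Such a value is a submodular function of the set of items [17]. Consequently, the increment
$$\partial_n(X)\triangleq v'(X+n)-v'(X)$$
from adding one copy of $n$ does not increase when $X$ grows.

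*Step 3: Thinning the requests.* Put $x_n=\sum_{t\ge2}x_{n,t}$. Choose $p'_n\le p_n$ with $1-(1-p'_n)^K=x_n$, and note that $p'_n\ge x_n/K$. Retain each user's request for file $n$ independently, so that a given user has a retained request for $n$ with probability $p'_n$. Let $\mathcal D'\subseteq\mathcal D$ be the set of files with a retained request.

In (3), place $\mathcal D'$ first. Each remaining file $n$ still contributes at least $y_{n,0}$, so
$$\bar R_{\rm lb}(\mathbf a)\ge\mathbb E\,v(\mathcal D')+\sum_n(\rho_n-x_n)y_{n,0}.$$
Since $\rho_n-x_n\ge x_{n,1}$ and $y_{n,0}\ge\max\{0,1-\lambda_n\}$, the last sum covers the terms with $t=1$ in (4).

*Step 4: Poisson comparison.* Let $X$ contain independent Poisson numbers of copies of the files, with means $x_n$. We show that
$$\mathbb E\,v'(\mathcal D')\ge\mathbb E\,v'(X) \tag{10}$$
by replacing one file at a time.

At step $n$, let $Z$ consist of the Poisson copies of files $1,\dots,n-1$ and the members of $\mathcal D'$ larger than $n$. Let $J$ count the retained requests for file $n$. Given $J=j$, the other $K-j$ users have independent outcomes whose law does not depend on $j$. Hence $\mathbb E[\partial_n(Z)\mid J]$ is nondecreasing in $J$. Two nondecreasing functions of $J$ have nonnegative covariance, so
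$$\mathbb E\big[\mathbf 1_{\{J\ge1\}}\partial_n(Z)\big]\ge x_n\,\mathbb E\,\partial_n(Z).$$
The left side is the expected increment due to file $n$ before the replacement. By submodularity, the right side bounds the expected increment due to its Poisson copies. This proves (10).

Let $H(s)=1-(1-s/K)^K$, which is concave and increasing on $[0,K]$. The set $\mathcal D'$ meets a set $\mathcal A$ of files with probability at least $H(\sum_{n\in\mathcal A}x_n)$. By (9) and (10),
$$\mathbb E\,v(\mathcal D')\ge L(\mathbf x)\triangleq\mathbb E\,v'(X)+\int_0^{1/K}H\Big(\sum_{n:\beta_n>\theta}x_n\Big)\,d\theta. \tag{11}$$
Since $H(s)\ge1-e^{-s}$, identity (9) also gives $L(\mathbf x)\ge\mathbb E\,v(X)$.

*Step 5: Reduction to the masses $\Gamma_\tau$.* It remains to prove
$$L(\mathbf x)\ge\kappa_K\sum_n\sum_{t\ge2}x_{n,t}(1-\lambda_n/t). \tag{12}$$
Column 1 no longer appears, so we may assume $\Gamma\le\Gamma_2$. We prove (12) for all nonnegative arrays with the prescribed column sums, without the constraint involving $\rho_n$.

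The function $L$ is concave along every nonnegative direction. For the integral in (11), this follows from concavity of $H$. For the first term, the derivative in $x_n$ is $\mathbb E\,\partial_n(X)$, which is nonincreasing in every coordinate.

If $\Gamma$ lies in the interior of $I_\tau$, scale column $\tau$ so that its sum ranges over $[0,w_\tau]$. The left side of (12) is concave in the scale, and the right side is affine. It therefore suffices to treat the endpoints. The case $\Gamma=0$ is trivial, so let $\Gamma=\Gamma_\tau$ with $2\le\tau\le K$.

*Step 6: Random orderings.* Generate $X$ from independent Poisson numbers of items of type $(n,t)$, with means $x_{n,t}$. Fix $u$ with $\tau\le u\le K$. Give each item of type $(n,t)$ an independent uniform time in $T_t$, where
$$T_t=[0,\Gamma_u]\ \ \text{for }t\ge u,\qquad T_t=I_t\ \ \text{for }t<u.$$
The times form a unit-rate Poisson process on $[0,\Gamma]$. Order the items by time. By the Mecke formula [18], an item with time $s$ has position distributed as $1+Y_s$. For an interval $T$, define
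$$g_l(T)\triangleq\frac1{|T|}\int_T\mathbb E f_l(1+Y_s)\,ds .$$
Then
$$L(\mathbf x)\ge\mathbb E\,v(X)\ge\sum_{n}\sum_{t\ge\tau}x_{n,t}\sum_ly_{n,l}\,g_l(T_t).$$
Since $1-\lambda_n/t=\sum_ly_{n,l}(1-l/t)$, inequality (12) follows if
$$\sum_{t=\tau}^Kw_t\min_{0\le l\le K}\big[g_l(T_t)-\kappa_K(1-l/t)\big]\ge0. \tag{13}$$
For the pooled interval, we write
$$G_u(l)\triangleq g_l([0,\Gamma_u])=\frac1{\Gamma_u}\sum_{i\ge1}\Pr[Y_{\Gamma_u}\ge i]\,f_l(i). \tag{14}$$

When $u=\tau$, a stronger bound is available. Apply the same ordering to $v'$. By concavity of $H$, the integral in (11) is at least $\frac{H(\Gamma)}{\Gamma}\sum_nx_n\beta_n$. For $l<K$, we may therefore replace $G_\tau(l)$ in (13) by
$$\tilde G(l)=G_\tau(l)+\frac{H(\Gamma)-1+e^{-\Gamma}}{K\Gamma}. \tag{15}$$

*Step 7: Verification.* Expanding $\ln(1-1/K)$ gives
$$\kappa_K-\kappa\le\frac1e\sum_{j\ge1}\frac{K^{-j}}{j+1}\le\frac1e\Big(\frac1{2K}+\frac1{3K(K-1)}\Big). \tag{16}$$

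*Case 1) $\tau=K$.* Here $\Gamma=1$, $\Pr[Y_1\ge1]=\kappa$ and $\Pr[Y_1\ge2]=\eta$. The bracket in (13) vanishes at $l=K$. For $j=K-l\ge1$, we have $f_l(1)=j/K$ and $f_l(2)\ge j(j-1)/K^2$. Thus (15) gives
$$\tilde G(l)-\kappa_K\frac jK\ge\frac{j-1}{K}\Big(\frac{\eta j}{K}-(\kappa_K-\kappa)\Big)\ge0,$$
because (16) implies $\kappa_K-\kappa\le2\eta/K$.

*Case 2) $(K,\tau)=(3,2)$ or $(4,3)$.* Take $u=\tau$ and use (15).

For $(3,2)$, the values $\tilde G(0),\dots,\tilde G(2)$ are $0.8491$, $0.4439$, $0.1824$, to four decimals. The minima for $t=3,2$ exceed $-0.0522$ and $0.0920$, and their weights are $1$ and $2/3$.

For $(4,3)$, the values $\tilde G(0),\dots,\tilde G(3)$ are $0.8912$, $0.5794$, $0.3198$, $0.1412$. The minima for $t=4,3$ exceed $-0.0297$ and $0.0919$, and their weights are $1$ and $1/2$.

Both weighted sums are positive.

*Case 3) All other pairs.* Take $u=\tau$ if $K\le6$, and $u=\max\{\tau,\lfloor K/2\rfloor+1\}$ if $K\ge7$. The following two lemmas, proved in Appendices C and D, handle the terms of (13) with $t<u$ and $t\ge u$, respectively.

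**Lemma 4.** If $K\ge7$ and $2\le t\le K/2$, then $g_l(I_t)\ge\kappa_K(1-l/t)$ for all $l$.

**Lemma 5.** Suppose that $K\ge7$ and $K/2<u<K$, or that $K\in\{5,6\}$ and $2\le u<K$, or that $(K,u)=(4,2)$. Then
$$\Delta(K,u)\triangleq\sum_{t=u}^Kw_t\min_{0\le l\le K}\big[G_u(l)-\kappa_K(1-l/t)\big]\ge0 .$$

This establishes (13) in Case 3 and completes the proof. ∎

## Appendix B: Proof of Lemma 3

Problem **P0** can be written as a linear program. Hence $R_0$ is convex, nonincreasing and piecewise linear, and $R_0(N)=0$. Since $R_0(M)>0$, it has a supporting line at $M$ with slope $-\mu<0$. Put $\Gamma=R_0(M)+\mu M$.

For $0\le n\le N$ and $1\le t\le K$, store the first $n$ files at level $t$ and leave the rest uncached. This placement is popularity-first and uses memory $nt/K$. Its level-$t$ messages have total size at most $\binom K{t+1}/\binom Kt=\frac{K-t}{t+1}$. The supporting line therefore gives
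$$\Gamma\le\frac{K-t}{t+1}+\frac{\mu nt}{K}+\sum_{j>n}\rho_j. \tag{17}$$
Taking $n=0$ and $t=K$ shows that $\Gamma\le\sum_j\rho_j\le K$.

For $s\ge0$, define the concave nondecreasing function
$$\Psi(s)=\min\Big\{\Gamma,\ \min_{1\le t\le K}\Big(\frac{K-t}{t+1}+\frac{st}{K}\Big)\Big\}.$$
We have $\Psi(0)=0$. The lines indexed by $t$ and $t-1$ meet at $s=\frac{K(K+1)}{t(t+1)}$, at height $\Gamma_t$. Thus $\Psi$ has slope $t/K$ while its value rises through $I_t\cap[0,\Gamma]$. By (17),
$$\Psi(n\mu)\ge\Gamma-\sum_{j>n}\rho_j,\qquad\Psi(N\mu)=\Gamma. \tag{18}$$

Let $\gamma_j=\Psi(j\mu)-\Psi((j-1)\mu)$ for $1\le j\le N$. This sequence is nonincreasing. Let $\gamma_{j,t}$ be the part of the increment $\gamma_j$ gained at slope $t/K$. Then
$$\sum_t\gamma_{j,t}=\gamma_j,\qquad\sum_t\frac Kt\gamma_{j,t}\le\mu,\qquad\sum_j\gamma_{j,t}=\big|I_t\cap[0,\Gamma]\big|. \tag{19}$$

Choose $\theta$ so that the numbers $\xi_n=\min\{\rho_n,\theta\}$ sum to $\Gamma$, and let $n_0$ count the indices with $\rho_n>\theta$. For $n\ge n_0$, (18) gives $\sum_{j\le n}\xi_j\le\Psi(n\mu)$. For $n<n_0$, concavity gives
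$$\sum_{j\le n}\xi_j=n\theta\le\frac n{n_0}\Psi(n_0\mu)\le\Psi(n\mu).$$
Hence $(\xi_n)$ is majorized by $(\gamma_j)$. By the Hardy–Littlewood–Pólya theorem [19], there is a doubly stochastic matrix $P$ with $\xi_n=\sum_jP_{nj}\gamma_j$.

Set $x_{n,t}=\sum_jP_{nj}\gamma_{j,t}$. Its row sums are $\xi_n\le\rho_n$. The required column sums and (5) follow from (19). ∎

## Appendix C: Proof of Lemma 4

Here $\kappa_K\le\kappa_7<2/3$. The claim holds for $l=0$ because $f_0\ge1-1/K$, and it is trivial for $l\ge t$. Let $1\le l<t$ and $s\in I_t$, so that $s\le\Gamma_2\le K-1$.

The function $j\mapsto f_l(1+j)$ is convex on the nonnegative integers. Write $Y_s$ as a sum of $K-1$ independent Poisson variables of equal mean. Replacing each by a Bernoulli variable of the same mean cannot increase the expectation of a convex function. Therefore
$$\mathbb Ef_l(1+Y_s)\ge\Big(1-\frac lK\Big)\Big(1-\frac s{K-1}\Big)^l .$$
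The midpoint of $I_t$ is $(K+1)\omega-1$, where $\omega=\frac1{t+1}+\frac1{t+2}$. Jensen's inequality gives
$$g_l(I_t)\ge\Big(1-\frac lK\Big)b^l,\qquad b=\frac{K-(K+1)\omega}{K-1}>0. \tag{20}$$
For fixed $t$ and $l$, this bound is nondecreasing in real $K\ge2t$. Indeed, its logarithmic derivative is
$$\frac{l}{K(K-l)}-\frac{l(1-2\omega)}{(K-1)^2b},$$
which is nonnegative because $(K-1)b\ge K(1-2\omega)$ and $l\ge1$. It thus suffices to evaluate (20) at the smallest admissible $K$.

For $t=2$ and $K=7$, the bound is $1/3$. For $t=3$ and $K=7$, it is $17/35>4/9$ at $l=1$ and $289/1260>2/9$ at $l=2$. In each case it is at least $\frac23(1-l/t)$.

For $t\ge4$, take $K=2t$. Then
$$1-b=\frac{3t^2+5t+1}{(2t-1)(t+1)(t+2)}\le\frac3{2t+1},$$
since $2t^2-4t-7\ge0$. Hence
$$-t\ln b\le t\ln\frac{2t+1}{2t-2}\le1.625 .$$
For $t=4$, the middle expression is $4\ln1.5<1.622$. For $t\ge5$, the inequality $\ln(x/y)\le(x-y)/\sqrt{xy}$ for $x\ge y$ bounds it by $15/\sqrt{88}<1.6$.

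With $\theta=l/t$, we obtain
$$\ln\frac{g_l(I_t)}{1-l/t}\ge\ln\frac{2-\theta}{2-2\theta}-1.625\,\theta .$$
The logarithm on the right is convex in $\theta$. Its tangent at $\theta=0.57$ has slope above $1.626$ and intercept above $-0.419$. The right side therefore exceeds $-0.419$. Finally, $e^{-0.419}>0.657>\kappa_8\ge\kappa_K$, since $K\ge2t\ge8$. ∎

## Appendix D: Proof of Lemma 5

Write $\Gamma=\Gamma_u$ and $\varphi(s)=(1-e^{-s})/s$, with $\varphi(0)=1$. The function $\varphi$ is convex, and its tangent at 1 gives $\varphi(s)\ge\kappa-\eta(s-1)$.

*1) $K\ge9$ and $u\ge6$.* Put $z=1-l/K$. We first show that
$$G_u(l)\ge z\,\varphi\big(\Gamma(l+1)/K\big). \tag{21}$$
For $1\le l<K$, we have
$$\sum_{i=1}^jf_l(i)=\frac{K-l}{l+1}\big(1-f_{l+1}(j)\big),\qquad f_{l+1}(j)\le\Big(1-\frac{l+1}K\Big)^j .$$
Setting $j=Y_\Gamma$ and taking expectations proves (21). For $l=0$, convexity gives $G_u(0)=1-\frac1K+\frac1K\varphi(\Gamma)\ge\varphi(\Gamma/K)$. For $l=K$, both sides vanish.

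Let $m=K-u$, so that $1\le m\le u-1$ and $\Gamma=\frac{u+2m+1}{u+1}$. For $K\ge9$, (16) gives $(\kappa_K-\kappa)/\eta\le0.76/K$. Thus
$$\frac{\Gamma(K+1)}K-1+\frac{\kappa_K-\kappa}{\eta}\le\frac{2m+2+(1.76-0.24u)/K}{u+1}\le\delta\triangleq\frac{2.01(m+1)}{u+1},$$
where we used $m\ge3$ in the case $u=6$.

Put $\sigma_t=K/t-1$, so that $1-l/t=z-\sigma_t(1-z)$. From (21), the tangent bound and $\kappa_K\ge\kappa$,
$$G_u(l)-\kappa_K\Big(1-\frac lt\Big)\ge\kappa\sigma_t-(\kappa\sigma_t+\eta\delta)z+\eta\Gamma z^2\ge\kappa\sigma_t-\frac{(\kappa\sigma_t+\eta\delta)^2}{4\eta\Gamma}.$$
The following sums over $u\le t\le K$ telescope:
$$\sum_tw_t=\Gamma,\qquad\sum_tw_t\sigma_t=\frac{m(m+1)}{u(u+1)}.$$
Using also $\sigma_t\le m/u$ and $\kappa/(4\eta)<0.6$, we obtain
$$\Delta(K,u)\ge\frac{\kappa\,m(m+1)}{u(u+1)}\cdot\frac{u+0.395m-0.005-0.6m/u}{u+2m+1}-\frac{\eta\delta^2}{4}.$$
For $u\ge6$,
$$\frac{u+1}u\big(u+0.395m-0.005-0.6m/u\big)\ge u+0.99+0.34m .$$
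Since $1.005^2\,\eta/\kappa<0.423$, it suffices to prove
$$Q(m)\triangleq m(u+0.99+0.34m)-0.423(m+1)(u+2m+1)\ge0 .$$

If $m=1$, then $u\ge8$ and $Q(1)=0.154u-1.208>0$. For $2\le m\le u-1$, the function $Q$ is concave, so we check the endpoints. We have $Q(2)=0.731u-3.005>0$. At $m=u-1\ge5$, we have $Q=0.071m^2-0.125m-0.846>0$.

*2) The remaining pairs.* Fifteen pairs remain. For $l\ge1$, the sum (14) has $K-l$ nonzero terms, and $G_u(0)$ has the closed form above. Direct substitution gives Table I.

**Table I.** Values of $\Delta(K,u)$, rounded down.

| | $u=2$ | $u=3$ | $u=4$ | $u=5$ | $u=6$ | $u=7$ |
|---|---|---|---|---|---|---|
| $K=4$ | 0.021 | | | | | |
| $K=5$ | 0.082 | 0.029 | 0.003 | | | |
| $K=6$ | 0.131 | 0.070 | 0.024 | 0.004 | | |
| $K=7$ | | | 0.050 | 0.019 | 0.004 | |
| $K=8$ | | | | 0.040 | 0.015 | 0.003 |
| $K=9$ | | | | 0.063 | | |

For example, $(K,u)=(5,4)$ has $\Gamma=1.4$, and $G_4(0),\dots,G_4(4)$ equal $0.9076$, $0.6607$, $0.4222$, $0.2444$, $0.1076$, to four decimals. The minima for $t=5,4$ exceed $-0.0269$ and $0.0763$, and their weights are $1$ and $2/5$.

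All entries are positive, which completes the proof. ∎
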